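# The quantum–classical separation for continuous Gibbs sampling via rejection sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olivucci et al. proved a query separation for sampling Gibbs states on $\mathbb T^d$ that are Gevrey of order $t>1$ and whose density varies by a factor at most $\alpha$. We give a short proof. Classical algorithms with a local oracle need $\Omega(\alpha)$ queries at any fixed total-variation accuracy below $1/2$. Quantum rejection sampling on pairs of points uses $\tilde O(\sqrt\alpha\,(1+\sqrt d\,\beta R))$ gradient queries for every $C^2$ potential with $\|\nabla V\|_2\le R$ and a known Hessian bound. The argument needs no spectral gap, Fourier discretization, warm start or annealing.

**Motivation.** Quantum Gibbs samplers for continuous potentials, such as [3, 4], were first measured against particular classical algorithms. Olivucci et al. [1, 2] obtained a separation from all classical algorithms with local access to the target. Their lower bound hides a bump in a flat landscape. Their upper bound filters the ground state of a discretized Witten Laplacian. It requires Gevrey estimates on Fourier tails, control of the discrete gap and ground state, an annealing schedule, and Fourier upsampling.

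We keep the idea of their lower bound and replace the quantum algorithm. A gap of order $1/\alpha$ is no better than the acceptance rate of rejection sampling from the uniform measure, and the quadratic quantum speedup of rejection sampling is well known [5–7]. Two obstacles remain: the usual acceptance rule needs the maximum of the density [8], and the oracle returns only gradients. We remove both by proposing *two* uniform points and accepting according to their difference in potential, which is an average of gradients along a segment. Cancelling an unknown constant with an auxiliary variable is a familiar Monte Carlo device [9], and gradient path integrals drive the classical rejection sampler of Chen, Chewi, Daskalakis and Rakhlin [10].

**Setting and main result.** Identify $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $[0,1)^d$. A Gibbs state $\pi$ has density $\rho=e^{-U}/Z$, where $U=\beta V$. Fix $s>0$ and put $t=1+1/s$. As in [1], $\pi$ is *$t$-Gevrey* if $|\partial^a\rho|\le C(a!)^t r^{-|a|}$ for some $C,r>0$ and all multi-indices $a$. The full version [2] uses the classes $\mathcal W^t(\alpha,\xi,r)$ defined by

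$$\operatorname{osc}U\le\log\alpha,\qquad |\partial^aU|\le \xi\,(a!)^t r^{-|a|}\quad(a\ne0).$$

(Its period is $2\pi$, which changes $r$ by a constant factor.) We cover both formulations.

A *local oracle* is a deterministic oracle whose answer at $x$ depends only on $x$ and the germ of $\rho$ at $x$. A quantum query is $|x\rangle|b\rangle\mapsto|x\rangle|b\oplus\nabla V(x)\rangle$, with as many bits of precision as the algorithm requests. Only queries are counted, and accuracy is measured in total variation.

**Theorem 1.** *Let $t>1$, $d\ge1$ and $\alpha\ge8$. With $\zeta$ the Riemann zeta function, put*

$$\mathcal W=\mathcal W^t(\alpha,\tfrac12,r),\qquad 1/r=144\,\zeta(t)\,d\,\alpha^{1/d}\log\alpha .$$

*There is a finite family $\mathcal F\subset\mathcal W$ of $t$-Gevrey Gibbs states with $\beta\operatorname{osc}V=\log\alpha$ such that the following hold.*

*(i) (Classical lower bound) If $(1-2\varepsilon)\alpha\ge8$, a randomized algorithm that samples each member of $\mathcal F$ to accuracy $\varepsilon$ needs $N_{\rm cl}\ge(1-2\varepsilon)\alpha/16$ queries, whatever the local oracle.*

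*(ii) (Quantum upper bound) Let $0<\varepsilon\le\frac12$. Given $\alpha,\beta,R$ and a bound on the Hessian of $V$, a quantum algorithm samples to accuracy $\varepsilon$ from any Gibbs state with $V\in C^2$, $\beta\operatorname{osc}V\le\log\alpha$ and $\|\nabla V\|_2\le R$, using*

$$N_q=O\!\Big(\sqrt\alpha\;\Lambda\,\log\frac{\alpha\Lambda}{\varepsilon}\,\log\frac1\varepsilon\Big),\qquad\Lambda=1+\sqrt d\,\beta R,$$

*gradient queries. The constant is absolute, and this part holds for all $\alpha\ge1$.*

*(iii) (The hard family) On $\mathcal F$ alone, $O(\sqrt\alpha)$ quantum gradient queries suffice at every accuracy.*

*Consequently, if $0<\varepsilon\le\varepsilon_0<\frac12$ and $(1-2\varepsilon_0)\alpha\ge8$, then on the whole class $\mathcal W$*

$$\frac{N_{\rm cl}}{N_q}=\Omega\!\left(\frac{\alpha^{1/2-1/d}}{d^2\,\log\alpha\,\log(d\alpha/\varepsilon)\,\log(1/\varepsilon)}\right),\tag{1}$$

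*with a constant depending only on $t$ and $\varepsilon_0$. This ratio is $\Omega(e^{d/2})$ when $d\ge16$, $\log\alpha\ge2d$ and $\log\log(1/\varepsilon)\le d/8$. On $\mathcal F$ the ratio is $\Omega(\sqrt\alpha)$, hence $\Omega(e^{d/2})$ as soon as $\log\alpha\ge d$.*

| | Model | Instances | Queries |
|---|---|---|---|
| [2] and Thm. 1(i) | classical, any local oracle | hidden bumps | $\Omega(\alpha)$ |
| [2] | quantum, $\nabla V$ | $\mathcal W^t(\alpha,\xi,r)$ | $\tilde O\big(\sqrt{\alpha d}\,(1+(d+\xi)d^t/r)\big)$ |
| Thm. 1(ii) | quantum, $\nabla V$ | $\mathcal W^t(\alpha,\xi,r)$ | $\tilde O\big(\sqrt\alpha\,(1+d\xi/r)\big)$ |
| Thm. 1(iii) | quantum, $\nabla V$ | $\mathcal F$ | $O(\sqrt\alpha)$ |

Table 1: Query counts at a fixed accuracy below $1/2$.

**Classical lower bound from local oracles.** The next lemma is the hide-and-seek argument of [1, 2], specialized to disjoint patches so that it becomes a count. Earlier sampling lower bounds by hidden bumps appear in [11, 12].

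**Lemma 2.** *Let $B_1,\dots,B_M$ be a measurable partition of $\mathbb T^d$, with $M\ge2$. Suppose that $\pi_i(B_i)\ge\delta$, and that the density of $\pi_i$ equals a constant $\kappa$, independent of $i$, near every point outside $B_i$. An algorithm that samples each $\pi_i$ to accuracy $\varepsilon$ with at most $N$ local queries has $N+1\ge M(\delta-\varepsilon)$.*

*Proof.* By locality, all instances $i$ with $x\notin B_i$ give the same answer at $x$. Call it the null answer. Fix the random seed and run the algorithm on null answers. We may assume $N<M$. Then its first $N$ queries miss some $B_i$, so this is also its run on $\pi_i$, and it halts.

The queries and the output of this run touch at most $N+1$ of the sets. If $B_i$ is untouched, the run on $\pi_i$ is identical, so its output $X_i$ lies outside $B_i$. Averaging over the seed gives $\sum_i\Pr[X_i\in B_i]\le N+1$. Accuracy forces each term to be at least $\delta-\varepsilon$. ∎

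**Hard instances: Gevrey bumps in the potential.** We put the bump in $V$ rather than in $\rho$, so that the derivative bounds for $V$ follow by scaling. The cutoff is the textbook infinite convolution [13, Theorem 1.3.5].

Let $\omega=1/(18d)$ and $\ell_j=\omega j^{-t}/\zeta(t)$, so that $\sum_{j\ge1}\ell_j=\omega$. Take independent $Y_j$ uniform on $[-\ell_j/2,\ell_j/2]$, and set

$$\psi(u)=\Pr\Big[u-\sum_jY_j\in[\omega,1-\omega]\Big].$$

Then $0\le\psi\le1$, the support of $\psi$ lies in $[\omega/2,1-\omega/2]$, and $\psi=1$ on an interval of length $1-3\omega$.

For each $k$, $\psi$ is the convolution of the densities of $Y_1,\dots,Y_k$ with a continuous function bounded by $1$. Differentiating a convolution with the density of $Y_j$ produces a difference quotient of step $\ell_j$. Hence

$$|\psi^{(k)}|\le\prod_{j\le k}\frac2{\ell_j}=(36\,\zeta(t)\,d)^k\,(k!)^t .$$

Let $M$ be the power of two in $(\alpha/4,\alpha/2]$, so $M\ge4$. Write $M=m_1\cdots m_d$ with powers of two $m_j\le2\alpha^{1/d}$. Cut the $j$-th axis into $m_j$ equal parts, giving $M$ half-open boxes $B_i$ indexed by $i=(i_1,\dots,i_d)$, $0\le i_j<m_j$. The family $\mathcal F$ is defined by

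$$\beta=\log\alpha,\qquad V_i(x)=-\prod_{j=1}^d\psi(m_jx_j-i_j).$$

Each $V_i$ is supported in the interior of $B_i$ and has oscillation $1$. It satisfies $|\partial^aV_i|\le K^{|a|}(a!)^t$ with $K=72\,\zeta(t)\,d\,\alpha^{1/d}$. Since $1/r=2\beta K$ and $2\beta\ge1$, we have $\mathcal F\subset\mathcal W$.

Every density in $\mathcal W$ is $t$-Gevrey (compare [2, Corollary A.3]). Indeed $\rho\le\alpha$, and we check by induction on $|a|$ that $|\partial^a\rho|\le\rho\,(a!)^t(2d/r)^{|a|}$. Apply Leibniz's rule to $\partial_j\rho=-\rho\,\partial_jU$. Using $\binom ac(c+e_j)!\,(a-c)!\le(a+e_j)!$ and $\binom ac\le\binom ac^t$, we get

$$|\partial^{a+e_j}\rho|\le\rho\,((a+e_j)!)^t\Big(\frac{2d}r\Big)^{|a|}\frac1{2r}\sum_{c\le a}(2d)^{-|c|}.$$

The sum is at most $(1-\frac1{2d})^{-d}\le2$, which closes the induction.

*Proof of Theorem 1(i).* The $V_i$ are translates of one another, so they share the same $Z$, and $\rho_i=1/Z$ near every point outside $B_i$. We have $V_i=-1$ on a fraction at least $(1-3\omega)^d\ge5/6$ of $B_i$. Thus $e^{-\beta V_i}$ has integral at least $5\alpha/(6M)\ge5/3$ over $B_i$ and at most $1$ over its complement. So $\pi_i(B_i)\ge5/8$, and Lemma 2 gives

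$$N_{\rm cl}\ge\frac M8+\frac{(1-2\varepsilon)M}2-1\ge\frac{(1-2\varepsilon)\alpha}8-\frac12\ge\frac{(1-2\varepsilon)\alpha}{16}.\qquad∎$$

**The quantum upper bound.** Draw $x$ and $y$ uniformly and independently, and accept with probability $\rho(x)/(\alpha\rho(y))\le1$. This probability factorizes, so an accepted $x$ has law exactly $\pi$. By Cauchy–Schwarz, the acceptance rate is

$$\frac1\alpha\int\rho\int\frac1\rho\ \ge\ \frac1\alpha.\tag{2}$$

The rule depends on the instance only through

$$D(x,y):=\log\frac{\rho(x)}{\rho(y)}=\int_0^1(y-x)\cdot\nabla U\big(x+\tau(y-x)\big)\,d\tau.\tag{3}$$

A superposition over $\tau$ turns this average into an amplitude with two queries. It remains to exponentiate the amplitude and amplify it. We use three standard facts.

**(A)** *Eigenvalue transformation* [14, Theorem 56]. Let a unitary $Q$ block-encode a Hermitian matrix $H$, meaning that $H$ is its block with all ancillas in $|0\rangle$. If $P$ is a real polynomial of degree $n\ge1$ with $|P|\le\frac12$ on $[-1,1]$, then $O(n)$ uses of $Q$, $Q^\dagger$ and controlled-$Q$ block-encode $P(H)$.

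**(B)** *Amplitude amplification* [15, 16]. Let a circuit prepare a state whose component with all ancillas in $|0\rangle$ has norm at least a known $\lambda>0$. Then $O(\lambda^{-1}\log(2/\delta))$ uses of the circuit and its inverse prepare that component, normalized, except for a flagged failure of probability at most $\delta$.

**(C)** *Bernstein's theorem* [17, Theorem 8.2]. Let $f$ be analytic and bounded by $B$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\sigma>1$. Its Chebyshev truncation of degree $n$ has error at most $2B\sigma^{-n}/(\sigma-1)$ on $[-1,1]$.

The polynomial we need approximates an exponential with a Gaussian cutoff. Such cutoffs are standard in quantum signal processing [14, 18].

**Lemma 3.** *For $\Lambda\ge1$, $b\in\mathbb R$ and $0<\eta\le\frac13$, there is a real polynomial $P$ of degree $O(\Lambda\log(\Lambda/\eta))$ such that $|P|\le4$ on $[-1,1]$, and*

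$$|P(u)-e^{(\Lambda u-b)/2}|\le2\eta\qquad\text{for all }u\in[-1,1]\text{ with }\Lambda u\le b .$$

*Proof.* Let $k=\log(1/\eta)\ge1$, and let $G$ be a Gaussian variable with density $\varphi(v)=\sqrt{k/\pi}\,e^{-kv^2}$. Consider the entire function

$$F(z)=e^z\int_0^\infty\varphi(z-1+v)\,dv .$$

For real $z$ we have $F(z)=e^z\Pr[1+G\ge z]$. Markov's inequality gives $0\le F(z)\le\mathbb E\,e^{1+G}\le e^{5/4}<3.5$. For $z\le0$ we also have $|F(z)-e^z|\le\Pr[G<-1]\le e^{-k}=\eta$. Since $|\varphi(z)|=\varphi(\operatorname{Re}z)\,e^{k(\operatorname{Im}z)^2}$, we have $|F|\le4/\eta$ on the strip $|\operatorname{Im}z|\le1$.

Apply (C) to $f(u)=F((\Lambda u-b)/2)$ with $\sigma=1+1/\Lambda$. The ellipse lies in $|\operatorname{Im}u|\le1/\Lambda$, so we may take $B=4/\eta$. As $\sigma^\Lambda\ge2$, the truncation $P$ of degree $\lceil\Lambda\log_2(8\Lambda/\eta^2)\rceil$ is within $\eta$ of $f$ on $[-1,1]$. It is real because $f$ is real there, and both claims follow. ∎

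*Proof of Theorem 1(ii).* Put $\eta=\varepsilon/(20\sqrt\alpha)$ and $b=1+\log\alpha$, and take $P$ from Lemma 3.

*Step 1: encode $D$.* Let $\Gamma=\{0,h,\dots,1-h\}$, with $1/h$ a power of two. For $x,y\in\Gamma^d$ and $\tau\in\Gamma$, let $w(x,y,\tau)$ be the integrand of (3), computed from the oracle's rounded answer. Let $\tilde D(x,y)$ be its average over $\tau\in\Gamma$, extended to $[0,1)^{2d}$ as a function constant on grid cells.

If $\|\nabla^2U\|\le L$ and rounding changes $\nabla U$ by at most $\gamma$ in norm, then

$$|\tilde D-D|\le\sqrt d\,\gamma+hdL+2h\sqrt d\,\beta R .$$

The three terms come from rounding, the Riemann sum, and moving $x,y$ to the grid. Choose $h$ and $\gamma$ so that the total is at most $\eta$. This choice affects register sizes but not the number of queries. It also ensures $|w|\le\sqrt d\,(\beta R+\gamma)\le\Lambda$.

Define a circuit $Q$ on $|x,y\rangle$ and ancillas as follows.

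1. Apply Hadamard gates to a register for $\tau$.
2. Compute $w(x,y,\tau)$ with one query.
3. Rotate an ancilla qubit from $|0\rangle$ to $(w/\Lambda)|0\rangle+\sqrt{1-w^2/\Lambda^2}\,|1\rangle$.
4. Uncompute $w$ with a second query, and undo the Hadamard gates.

Then $Q$ block-encodes the real diagonal matrix with entries $\tilde D(x,y)/\Lambda$. To control $Q$, it suffices to control the rotation.

*Step 2: exponentiate.* Apply (A) to $Q$ and $P/8$, and run the resulting circuit on the uniform superposition over $\Gamma^{2d}$. The component with all ancillas in $|0\rangle$ is

$$\frac{h^d}8\sum_{x,y\in\Gamma^d}A(x,y)\,|x,y\rangle,\qquad A:=P(\tilde D/\Lambda).\tag{4}$$

Its norm is $\|A\|/8$, where $\|\cdot\|$ is the norm of $L^2([0,1)^{2d})$.

Compare $A$ with $g=e^{(D-b)/2}$. Since $g^2=\rho(x)/(e\alpha\rho(y))$, the density $g^2/\|g\|^2$ has $x$-marginal $\rho$, and (2) gives $\|g\|\ge(e\alpha)^{-1/2}$. Both $D$ and $\tilde D$ are at most $b$, so Lemma 3 gives $|A-g|\le2\eta+\eta/2\le3\eta$ everywhere. Therefore

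$$\|A\|\ge\frac1{2\sqrt\alpha},\qquad\Big\|\frac A{\|A\|}-\frac g{\|g\|}\Big\|\le\frac{2\|A-g\|}{\|g\|}\le6\eta\sqrt{e\alpha}<\frac\varepsilon2.\tag{5}$$

*Step 3: amplify and measure.* Use (B) with $\lambda=1/(16\sqrt\alpha)$ and $\delta=\varepsilon/2$ to prepare the normalization of (4). Measure it, replace $(x,y)$ by a uniform point of its grid cell, and output $x$. On failure, output any point.

On success, the pair has density $A^2/\|A\|^2$. For real unit vectors $f_1,f_2\in L^2$, Cauchy–Schwarz gives $\frac12\int|f_1^2-f_2^2|\le\|f_1-f_2\|$. By (5), the law of $x$ on success is thus within $\varepsilon/2$ of $\pi$, and the total error is at most $\varepsilon$. The number of queries is $O(\deg P\cdot\sqrt\alpha\,\log(1/\varepsilon))$, as claimed. ∎

*Proof of Theorem 1(iii).* Choose a dyadic point in one box at which that box's potential has nonzero gradient, and let $x_j$ be its translate in $B_j$. Then $\nabla V_i(x_j)\ne0$ exactly when $j=i$. Exact Grover search [15] finds $i$ with $O(\sqrt M)$ queries. The distribution $\pi_i$ is now known, and sampling from it takes no further queries. ∎

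**The separation.** On $\mathcal W^t(\alpha,\xi,r)$ the class parameters bound the Hessian and give $\beta R\le\sqrt d\,\xi/r$. So (ii) applies with $\Lambda=1+d\xi/r$. On $\mathcal W$ this is $O(d^2\alpha^{1/d}\log\alpha)$, and dividing (i) by (ii) proves (1).

Suppose now that $d\ge16$, $\log\alpha\ge2d$ and $\log\log(1/\varepsilon)\le d/8$. The numerator of (1) is at least $\alpha^{7/16}$. The denominator is $O(\log^4\!\alpha\,\log^2(1/\varepsilon))=O(\alpha^{1/8}\log^4\!\alpha)$. Hence the ratio is $\Omega(\alpha^{1/4})=\Omega(e^{d/2})$. The claim for $\mathcal F$ follows from (i) and (iii). This completes the proof of Theorem 1. ∎

These bounds imply those stated in both versions of the original work.

- *The bound of [1].* It is $\tilde O(\sqrt\alpha\,\beta^{2.5}E_M^2(N\sqrt d\,E_M+R))$, where $E_M=\frac12\operatorname{osc}V$, $N$ is a grid size, and $\log\alpha=2\beta E_M=\Omega(d)$. Normalize the pair $(\beta,V)$ so that $\operatorname{osc}V\ge1$, as holds in $\mathcal F$. Since $\sqrt d\,\beta R\ge\log\alpha$, we have
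$$\Lambda=O(\sqrt d\,\beta R)=O(\beta^{1.5}E_M^{0.5}R)=O(\beta^{2.5}E_M^2R).$$
So the term in $R$ alone covers our cost, and (1) gives the exponent $\frac12-\frac pd$ of [1] with $p=1$.

- *The bounds of [2].* Its upper bound on general classes follows from $\Lambda=1+d\xi/r$; see Table 1. Its separation uses $\xi=\frac12$ and $1/r=\Theta(d^{1+t}\alpha^{1/d}\log^t\alpha)$. For a suitable constant this class contains $\mathcal W$, so (i) gives its lower bound $(1-2\varepsilon_0)(\alpha-1)/16$ over the same range of $\alpha$. On that class, (ii) gives the ratio $\tilde\Omega\big(\alpha^{1/2-1/d}/(d^{2+t}\log^2\frac1\varepsilon)\big)$. The corresponding denominator in [2] is $d^{5/2+2t}\log^{t+1}\frac1\varepsilon$.

**Impact.** The separation has the same source as Grover's speedup. Gevrey regularity matters only in that $t>1$ permits bumps; the quantum query count depends on the potential only through its oscillation and its gradient bound.

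Our result concerns query complexity and does not reanalyze the annealed algorithm of [1, 2]. Samplers based on the Witten Laplacian remain useful: given a warm start, their cost is governed by the Poincaré constant [4], which can be far smaller than $\alpha$, whereas the sampler above always pays $\sqrt\alpha$.
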